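\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ropt}{r_{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\B}{\mathcal{B}}

\title{Balanced $k$-Center Clustering: Ratio $\sqrt2+\eps$ In Linear Time,\\
And Below $\sqrt2$ In Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced $k$-center clustering asks for $k$ clusters of small radius whose sizes lie between
two given bounds. For $n$ points in $\mathbb{R}^d$ and constant $k$, Ding gave a
$4$-approximation in $O(n(\log n+d))$ time. We give a deterministic
$(\sqrt2+\eps)$-approximation in $O(nd)$ time, and improve the ratio to $2/\sqrt3+\eps$ for
$k=2$. Both algorithms need only $O(n)$ pairwise distances, and we prove that beating either
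constant from distances alone requires $\Omega(n^2)$ of them. With access to coordinates we go
further: for every $0<\gamma\le0.95$, a randomized algorithm attains the ratio
$\sqrt{3/2+1/(2(1+\gamma)^2)}+\eps$ in $O(dn^{1+\gamma})$ expected time. The size bounds are
never violated.
\end{abstract}

\section{Introduction}
In $k$-center clustering, a point set has to be split into $k$ clusters that fit into balls of
the smallest possible common radius. Gonzalez~\cite{G85} and Hochbaum and Shmoys~\cite{HS85} gave
$2$-approximations in every metric space. In Euclidean space, core-sets give a
$(1+\eps)$-approximation in linear time for constant $k$~\cite{BHI,BC}. The {\em balanced}
problem adds a lower and an upper bound on the cluster sizes, as is needed when a large data set
is spread over a few machines. A point can then no longer be sent to its nearest center, and the
arguments above do not apply directly.

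Ding et al.~\cite{DHH} gave a polynomial time $6$-approximation for the metric version of the
balanced problem. For constant $k$, Ding~\cite{D17,D18} obtained a $4$-approximation in
$\mathbb{R}^d$ in $O(n(\log n+d))$ time. Goyal and Jaiswal~\cite{GJ} later obtained, in
$k^{O(k)}n^{O(1)}$ time, the ratio $2$ when the centers are input points and $3$ when they come
from a separate set. They showed that these ratios are optimal for fixed-parameter algorithms in
general metrics, unless $\mathrm{FPT}=\mathrm{W}[2]$. In high-dimensional Euclidean space one can
reach $1+\eps$ by guessing a core-set~\cite{BC} of every optimal cluster, but this costs
$dn^{O(k/\eps)}$ time. For the related capacitated sum-of-radii objective, Bandyapadhyay, Lochet
and Saurabh~\cite{BLS} obtained $2+\eps$ in time cubic in $n$. They reach $1+\eps$ by violating
the capacities or by spending time exponential in $d$. To our knowledge, no ratio below $2$ in
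subquadratic time has been published for balanced $k$-center in high dimension.

We keep the setting of the main theorem of~\cite{D17}: the space is Euclidean, the centers are
unrestricted, $n$ and $d$ are large, and $k$ is a constant. All our algorithms rely on Euclidean
geometry.

\medskip
\noindent\textbf{Our main result.} For every fixed $\eps>0$ we prove the following.
\begin{itemize}
\item There is a deterministic $(\sqrt2+\eps)$-approximation in $O(nd)$ time
(Theorem~\ref{the-linear}). For $k=2$ the ratio improves to $2/\sqrt3+\eps$
(Theorem~\ref{the-two}).
\item These two algorithms, like that of~\cite{D17}, can work from $O(n)$ pairwise distances.
In this model a constant ratio below $\sqrt2$ for $k\ge3$, or below $2/\sqrt3$ for $k=2$, requires
$\Omega(n^2)$ distances, even with randomization (Theorem~\ref{the-lower}).
\item With coordinates, the ratio $\sqrt{3/2+1/(2(1+\gamma)^2)}+\eps$ is attainable in
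$O(dn^{1+\gamma})$ expected time for every $0<\gamma\le0.95$ (Theorem~\ref{the-trade}). The
exponents $1.1$, $1.5$ and $1.95$ give the ratios $1.384$, $1.313$ and $1.278$.
\end{itemize}

There are two main ideas. First, we do not look for points of each optimal cluster. We find one
subspace of constant dimension that passes within about the optimal radius of {\em all} points.
Projecting the optimal centers onto it loses only a factor of about $\sqrt2$
(Lemma~\ref{lem-anchor}). Second, to go below $\sqrt2$ we move the centers off the subspace, in
directions found by near neighbor search. This search counts points only approximately, whereas
the size bounds are exact. We therefore move each center in two orthogonal directions at once,
which collects a surplus of points (Lemma~\ref{lem-merge}).

Several tools are borrowed. Growing a subspace by far points is familiar from projective
clustering~\cite{HV}, and the recurrence in Lemma~\ref{lem-flat} is in the style of~\cite{BC}.
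The feasibility test is from~\cite{D17}. Replacing an optimal ball by a different ball and
exchanging points between clusters appears in~\cite{BLS}. We also use the near neighbor
structure of~\cite{AR}, the lifting to the sphere of~\cite{NS}, and the idea of counting by
emptiness queries on random samples~\cite{AH}.

\medskip
\noindent\textbf{Notation.} The input is a multiset $P$ of $n$ points in $\mathbb{R}^d$ and
integers $k\ge2$ and $1\le L\le n/k\le U\le n$. A partition of $P$ into $k$ clusters is
{\em balanced} if all sizes lie in $[L,U]$. Its cost is the largest radius of the minimum
enclosing ball of a cluster. We fix an optimal balanced partition $C_1,\dots,C_k$, of cost
$\ropt$. The center $c_j$ of the minimum enclosing ball of $C_j$ lies in the convex hull of $C_j$.
The closed ball with center $a$ and radius $r$ is $B(a,r)$. For a linear subspace $V$, we write
$\pi_V$ for the orthogonal projection and call $h_V(p)=\|p-\pi_Vp\|$ the {\em height} of $p$.
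To {\em add} a vector to $V$ means to pass to their joint span. Given $0<\eps<1$, we define
$\delta$ by $1/\delta=\lceil\max\{15,9/\eps\}\rceil$. Running times are in the real RAM model.

\section{Our Linear Time Algorithm}
\label{sec-linear}

\subsection{Finding The Candidates For The Radius And The Centers}
\label{sec-candidate}

Run Gonzalez's algorithm~\cite{G85} to get $S=\{s_1,\dots,s_k\}\subseteq P$, where each point
after the first is farthest from its predecessors. Let $g$ be the largest distance from a point
of $P$ to $S$. There are $k+1$ input points at pairwise distances at least $g$ (unless $g=0$), and
two of them share an optimal cluster, so $g\le2\ropt$. If $\ropt=0$, then every $c_j$ lies in
$S$, and trying all tuples in $S^k$ solves the problem. All our algorithms begin with this check,
so we assume $\ropt>0$. We place the origin at $s_1$.

Call a number $r$ {\em good} if $\ropt\le(1-3\delta)r$ and $r\le(1+5\delta)\ropt$.

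\begin{lemma}
\label{lem-radius}
From $S$ and $g$ we can compute a set $\mathcal{R}$ of $O(k^2/\delta)$ positive numbers, one of
which is good.
\end{lemma}
\begin{proof}
Map each point of $P$ to a nearest point of $S$. Let $\Delta$ be the largest distance between the
images of two points of the same optimal cluster. Then $\Delta\le2\ropt+2g$, and every optimal
cluster lies within distance $\Delta+g$ of the image of any of its points. Hence
$\ropt\le\Delta+g\le8\ropt$. Let $\mathcal{R}$ consist of the positive numbers among
\[
\frac{(1+\delta)^l\,(\|s_i-s_j\|+g)}{8(1-3\delta)},\qquad
1\le i,j\le k,\quad 0\le l\le\lceil\log_{1+\delta}8\rceil .
\]
Since $\Delta=\|s_i-s_j\|$ for some $i,j$, some $r\in\mathcal{R}$ satisfies
$\ropt\le(1-3\delta)r\le(1+\delta)\ropt$. It is good because
$1+\delta\le(1-3\delta)(1+5\delta)$ for $\delta\le1/15$.
\end{proof}

Next, start from the span of $S$ and add a point of $P$ of maximum height, $8k/\delta$ times.
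Call the resulting subspace $V_0$.

\begin{lemma}
\label{lem-flat}
Every $p\in P$ satisfies $h_{V_0}(p)\le(1+\delta)\ropt$.
\end{lemma}
\begin{proof}
In this proof, scale so that $\ropt=1$. The heights are initially at most $g\le2$ and never
increase. If the lemma fails, every added point had height greater than $1+\delta$, and some
cluster $C_j$ supplied at least $8/\delta$ of these points. Consider
$\phi=h_V(c_j)^2+2\delta$, where $V$ is the current subspace. It never increases and is always at
least $2\delta$.

Suppose that $p\in C_j$ is added. Let $u=p-\pi_Vp$ and $z=c_j-\pi_Vc_j$. From $\|u-z\|\le1$ and
$1+\delta<\|u\|\le2$ we get
\[
\frac{\ip{u}{z}}{\|u\|}\ge\frac{\|u\|^2+\|z\|^2-1}{2\|u\|}\ge\frac{\phi}{4}.
\]
The step lowers $\phi$ by the square of the left-hand side. So the new value $\phi'$ satisfies
$1/\phi'-1/\phi=(\phi-\phi')/(\phi\phi')\ge1/16$. After $8/\delta$ such steps we would have
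$1/\phi>1/(2\delta)$, a contradiction.
\end{proof}

Our algorithms try every $r\in\mathcal{R}$ and {\em use it as the unit of length}. When proving
an approximation ratio we consider only a good $r$. For every subspace $V\supseteq V_0$ we then
have
\begin{equation}
\label{for-unit}
\ropt\le1-3\delta,\qquad h_V(p)\le1\quad\text{for all }p\in P.
\end{equation}
Put $z_j=c_j-\pi_Vc_j$ and $\Phi(V)=\sum_j\|z_j\|^2$. The height is a convex function, so
$\|z_j\|\le1$ and $\Phi(V)\le k$.

Let $D=\dim V$. Take a cubic grid of side $\delta/\sqrt D$ in $V$, and let $N(V)$ be the set of
grid points within distance $5$ of $S$. Then $|N(V)|\le k(10\sqrt D/\delta+1)^D$, and every point
of $V$ within distance $4$ of $S$ is within $\delta$ of $N(V)$. The point $c_j$ is within
$\ropt+g\le3$ of $S$, and so is $\pi_Vc_j$, because $S\subseteq V$. Hence some $a_j\in N(V)$
satisfies $\|a_j-\pi_Vc_j\|\le\delta$. We call such a point an {\em anchor} of $C_j$. By
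(\ref{for-unit}),
\begin{equation}
\label{for-anchor}
\|p-a_j-z_j\|\le1-2\delta\qquad\text{for all }p\in C_j.
\end{equation}

\begin{lemma}
\label{lem-anchor}
Let $V\supseteq V_0$, let $a_j$ be an anchor of $C_j$, and let $p\in C_j$.
\begin{enumerate}
\item[(i)] $\|p-a_j\|\le\sqrt2$.
\item[(ii)] If $\|p-a_j\|^2+\|z_j\|^2\ge1$, then adding $p$ to $V$ lowers $\Phi$ by at least
$\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Projecting (\ref{for-anchor}) onto $V$ gives $\|\pi_Vp-a_j\|\le1$. Thus
$\|p-a_j\|^2=\|\pi_Vp-a_j\|^2+h_V(p)^2\le2$.

For (ii), let $u=p-\pi_Vp$. Squaring (\ref{for-anchor}) gives
$2\ip{u}{z_j}\ge1-(1-2\delta)^2\ge2\delta$. Adding $p$ lowers $\|z_j\|^2$ by
$\ip{u}{z_j}^2/\|u\|^2\ge\delta^2$, and no other term of $\Phi$ increases.
\end{proof}

\subsection{Testing A Candidate}

A tuple $(o_1,\dots,o_k)$ is {\em feasible at radius $x$} if some balanced partition has its
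$j$-th cluster inside $B(o_j,x)$ for all $j$. Given balls $\B_1,\dots,\B_k$, the {\em type} of a
point $p$ is the set $\{j\mid p\in\B_j\}$. We write $P_\tau$ for the input points of type $\tau$.

\begin{lemma}[Ding~\cite{D17,D18}]
\label{lem-test}
Given the distances from $P$ to $o_1,\dots,o_k$, we can test feasibility at a given radius, and
find the partition if it exists, in $O(kn)+2^{O(k)}$ time.
\end{lemma}
\begin{proof}
Count the points of each type. Build a flow network in which type $\tau$ has supply $|P_\tau|$
and an arc to each $j\in\tau$, and each $j$ must receive between $L$ and $U$ units. It has
$2^{O(k)}$ nodes and arcs. Its integral flows describe the required partitions, and an integral
flow exists whenever a flow exists.
\end{proof}

\subsection{The $(\sqrt2+\eps)$-Approximation Algorithm}

\begin{algorithm}[ht]
\caption{$(\sqrt2+\eps)$-Approximation Algorithm}
\label{alg-linear}
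\begin{enumerate}
\item Compute $S$. If a tuple in $S^k$ is feasible at radius $0$, return its partition.
\item Compute $\mathcal{R}$, an orthonormal basis of $V_0$, and for each $p\in P$ its height and
the coordinates of $\pi_{V_0}p$ in this basis.
\item For each $r\in\mathcal{R}$ in increasing order, take $r$ as the unit and test every tuple in
$N(V_0)^k$ at radius $\sqrt2$. Return the first feasible tuple and its partition.
\end{enumerate}
\end{algorithm}

For a good $r$, any tuple of anchors is feasible by Lemma~\ref{lem-anchor}(i). So
Algorithm~\ref{alg-linear} returns a partition of cost at most
$\sqrt2(1+5\delta)\ropt\le(\sqrt2+\eps)\ropt$.

Steps 1 and 2 select $O(k/\delta)$ points, and each Gram--Schmidt update takes $O(nd)$ time.
After that, a distance from $p$ to $a\in V_0$ takes $O(k/\delta)$ time, as
$\|p-a\|^2=\|\pi_{V_0}p-a\|^2+h_{V_0}(p)^2$. There are $2^{O((k^2/\delta)\log(k/\delta))}$ tests.
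The original coordinates are not even needed to find the partition. Gram--Schmidt uses only the
norms $\|p\|=\|p-s_1\|$ and the inner products $\ip{p}{q}=(\|p\|^2+\|q\|^2-\|p-q\|^2)/2$ with
the selected points $q$. We have proved the following.

\begin{theorem}
\label{the-linear}
Algorithm~\ref{alg-linear} is a deterministic $(\sqrt2+\eps)$-approximation for balanced
$k$-center clustering in $\mathbb{R}^d$. It takes
$O(ndk/\eps)+2^{O((k^2/\eps)\log(k/\eps))}n$ time, which is $O(nd)$ for constant $k$ and $\eps$.
The partition can be computed from $O(nk/\eps)$ pairwise distances.
\end{theorem}

\section{Going Below $\sqrt2$}
\label{sec-trade}

In this section $k$, $\eps$ and $\gamma\in(0,0.95]$ are constants. Put
\[
\theta=\frac{\gamma}{2(1+\gamma)}<0.245,\qquad
\alpha=\sqrt{2-2\theta+2\theta^2}=\sqrt{\frac32+\frac1{2(1+\gamma)^2}},\qquad
\rho=\alpha-\sqrt2\,\theta .
\]
If $C_j$ does not fit into $B(a_j,\alpha)$, we will use a center $a_j+\theta(v+v')$, where $v,v'$
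are orthonormal and orthogonal to $V$. The ball of radius $\alpha$ around any such center
contains $B(a_j,\rho)$. So only the points of $C_j$ outside $B(a_j,\rho)$ need attention. We will
cover equally many substitutes for them.

\subsection{Finding A Direction}

Fix $V\supseteq V_0$ and $a\in V$. For $p\in P\cap B(a,\sqrt2)$, let $\beta_p$ be the least
positive multiple of $\delta$ that is at least $2-\|p-a\|^2$. Lift $p$ to the unit vector
\[
\tilde p=\Bigl(p-\pi_Vp,\ \sqrt{1-h_V(p)^2}\Bigr)\in\mathbb{R}^{d+1}.
\]
We view $\mathbb{R}^d$ as the subspace with last coordinate $0$, so that
$\ip{\tilde p}{v}=\ip{p}{v}=\ip{p-a}{v}$ for every $v\in\mathbb{R}^d$ orthogonal to $V$.

The {\em directions} of a subspace $W\supseteq V$ are the at most $n$ unit vectors
$(q-\pi_Wq)/h_W(q)$ with $q\in P\setminus W$. For a direction $v$, we say that
\[
p\text{ is {\em close} to }v\ \text{ if }\ \|\tilde p-v\|^2\le4\beta_p,
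\qquad\quad
v\text{ {\em serves} }p\ \text{ if }\ \|\tilde p-v\|^2\le\beta_p/\theta .
\]

\begin{lemma}
\label{lem-direction}
Let $a$ be an anchor of $C_j$, and suppose that $C_j\not\subseteq B(a,\alpha)$.
\begin{enumerate}
\item[(i)] If $W\supseteq V$ and $\|\pi_Wz_j\|\le\delta$, then $W$ has a direction to which all
points of $C_j$ are close.
\item[(ii)] $\rho^2+\|z_j\|^2\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $z=z_j-\pi_Wz_j$. By (\ref{for-anchor}), $\|p-a-z\|\le1$ for all $p\in C_j$. Squaring
gives
\begin{equation}
\label{for-lift}
\|\tilde p-z\|^2=1-2\ip{p}{z}+\|z\|^2\le2-\|p-a\|^2\le\beta_p.
\end{equation}
Let $q$ be a point of $C_j$ farthest from $a$. As $\|q-a\|>\alpha>1$, inequality (\ref{for-lift})
forces $\ip{q}{z}>0$. So $q\notin W$, and its direction $v$ satisfies
$\ip{v}{z}=\ip{q}{z}/h_W(q)\ge\ip{q}{z}$. Therefore, for all $p\in C_j$,
\begin{equation}
\label{for-far}
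\|v-z\|^2\le1-2\ip{q}{z}+\|z\|^2\le2-\|q-a\|^2\le\beta_p .
\end{equation}
The triangle inequality now gives $\|\tilde p-v\|\le2\sqrt{\beta_p}$.

(ii) Take $W=V$, so that $z=z_j$. By (\ref{for-far}),
$\|v-z_j\|^2\le2-\alpha^2=2\theta(1-\theta)<0.37$. Hence $\|z_j\|>1-\sqrt{0.37}>0.39$. Also
$\rho>\sqrt{1.63}-0.245\sqrt2>0.93$, and $0.93^2+0.39^2>1$.
\end{proof}

Comparing every direction with every point would take quadratic time. We use instead the
following result of Andoni and Razenshteyn~\cite[Theorem~1.1]{AR}. Fix $\kappa>1$ and a radius
$x$, and let $\sigma=1/(2\kappa^2-1)$. A set of at most $n$ points in $\mathbb{R}^d$ can be
preprocessed in $dn^{1+\sigma+o(1)}$ expected time so that a query takes $dn^{\sigma+o(1)}$
expected time. For each fixed query that has a data point within distance $x$, a data point
within distance $\kappa x$ is returned with probability at least $0.99$. We take
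$\kappa=1/(2\sqrt\theta)$, which gives $\sigma=\gamma$.

\begin{lemma}
\label{lem-search}
Fix $\eta>0$. Suppose we are given the directions of $W\supseteq V$, at most $2^k$ sets
$X_\tau\subseteq P\cap B(a,\sqrt2)$, and reals $t_\tau\ge0$. In $dn^{1+\gamma+o(1)}$ expected time,
a randomized search either fails or returns a direction that serves at least $0.9\,t_\tau$ points
of each $X_\tau$. It fails with probability at most $\eta$ under the following {\em promise}: some
direction has at least $t_\tau$ close points in each $X_\tau$.
\end{lemma}
\begin{proof}
For each $\tau$ with $t_\tau>0$, do the following experiment. Keep each point of $X_\tau$
independently with probability $1-2^{-1/t_\tau}$. Group the kept points by the value $\beta$ of
$\beta_p$, which gives $O(1/\delta)$ groups. Build a near neighbor structure with radius
$2\sqrt\beta$ on the lifted points of each group, and query it with every direction $v$. Record a
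{\em hit} for $v$ if it serves one of the points returned to it. Note that
$\kappa\cdot2\sqrt\beta=\sqrt{\beta/\theta}$.

If at least $t_\tau$ points of $X_\tau$ are close to $v$, one of them is kept with probability at
least $1/2$, so a hit has probability at least $0.495$. If $v$ serves fewer than $0.9\,t_\tau$
points of $X_\tau$, a hit has probability at most $1-2^{-0.9}<0.465$. Repeat the experiment
$O(\log n)$ times independently, and accept $v$ if its frequency of hits is at least $0.48$ for
every such $\tau$. By Hoeffding's inequality and a union bound over at most $2^kn$ pairs
$(v,\tau)$, the following holds with probability at least $1-\eta$: the promised direction is
accepted, and every accepted direction serves enough points. Take any accepted direction and
check it by a linear scan. Fail if there is none or if it does not pass the check.
\end{proof}

\subsection{Restoring Exact Balance}

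Let $M=2+k2^{k+2}(\delta^{-2}+2k)$. Algorithm~\ref{alg-round} describes one {\em round}. It tries
to collect $M$ orthonormal directions for each center that has to move. To {\em guess} means to
choose uniformly at random.

\begin{algorithm}[ht]
\caption{One Round On A Subspace $V\supseteq V_0$}
\label{alg-round}
\begin{enumerate}
\item For each $j$, guess $a_j\in N(V)$ and a label, {\em narrow} or {\em wide}. Let
$\B_j=B(a_j,\alpha)$ if $j$ is narrow and $\B_j=B(a_j,\rho)$ if $j$ is wide. These balls define the
types. For each $j$ and each type $\tau$, guess
$t_{j\tau}\in\{0\}\cup\{0.8\,(9/8)^i\mid0\le i\le\lceil\log_{9/8}n\rceil\}$.
\item For each wide $j$ separately, set $W=V$ and $X_\tau=P_\tau\cap B(a_j,\sqrt2)$ for all $\tau$.
For $l=1,\dots,M$:
\begin{enumerate}
\item Run the search of Lemma~\ref{lem-search} with $a=a_j$, $t_\tau=t_{j\tau}$ and
$\eta=1/(2kM)$. If it fails, go to the next $j$. Otherwise call its output $v_j^l$.
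\item For each $\tau$, delete from $X_\tau$ a set $Y_{j\tau}^l$ of $\lceil0.9\,t_{j\tau}\rceil$
points served by $v_j^l$. Add $v_j^l$ to $W$.
\end{enumerate}
\item If no search failed, test at radius $\alpha+\delta$ all tuples $(o_1,\dots,o_k)$ of the
following form: $o_j=a_j$ for narrow $j$, and $o_j=a_j+\theta(v_j^{l_j}+v_j^{l'_j})$ with
$l_j\ne l'_j$ for wide $j$.
\item Add all vectors $v_j^l$ to $V$. Also add one uniformly random point from each nonempty set
$Y_{j\tau}=\bigcup_lY_{j\tau}^l$.
\end{enumerate}
\end{algorithm}

Let $H_{j\tau}=(C_j\setminus\B_j)\cap P_\tau$. The guess in step 1 is {\em correct} if every $a_j$
is an anchor of $C_j$, the narrow indices are exactly those with $C_j\subseteq B(a_j,\alpha)$, and
$0.8|H_{j\tau}|\le t_{j\tau}\le0.9|H_{j\tau}|$ for all $j,\tau$. A correct guess always exists. For
such a guess, $H_{j\tau}$ is empty when $j$ is narrow, and the sets built in step 2 satisfy
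\begin{equation}
\label{for-size}
0.72\,|H_{j\tau}|\le|Y_{j\tau}^l|\le|H_{j\tau}|.
\end{equation}

\begin{lemma}
\label{lem-merge}
If the guess is correct and no search fails, then step 3 finds a feasible tuple.
\end{lemma}
\begin{proof}
For each wide $j$, choose an ordered pair $(l_j,l'_j)$ of distinct indices, uniformly and
independently. The {\em chosen sets} of $j$ are $Y_{j\tau}^{l_j}$ and $Y_{j\tau}^{l'_j}$, over all
$\tau$. Consider a point $p\in Y_{j\tau}^l$, where $\{l,l'\}=\{l_j,l'_j\}$. Call $p$ {\em spoiled}
for $j$ if $\ip{p}{v_j^{l'}}<-\delta$, or if $p$ lies in a chosen set of another wide index.

\smallskip
\noindent\textbf{Unspoiled points are covered.} Since $v_j^l$ serves $p$, we have
$2\theta(1-\ip{p}{v_j^l})\le\beta_p\le2+\delta-\|p-a_j\|^2$. The vectors $v_j^1,\dots,v_j^M$ are
orthonormal and orthogonal to $V$. So an unspoiled $p$ satisfies
\begin{align*}
\|p-o_j\|^2&=\|p-a_j\|^2-2\theta\ip{p}{v_j^l}-2\theta\ip{p}{v_j^{l'}}+2\theta^2\\
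&\le2+\delta-2\theta+2\theta\delta+2\theta^2\ \le\ \alpha^2+2\delta\ \le\ (\alpha+\delta)^2.
\end{align*}

\noindent\textbf{Few points are spoiled.} Condition on one of the two indices of $j$ being $l$,
and fix $p\in Y_{j\tau}^l$. The other index $l'$ is uniform among $M-1$ values. By Bessel's
inequality, $\sum_i\ip{p}{v_j^i}^2\le h_V(p)^2\le1$, so at most $\delta^{-2}$ of these values
give $\ip{p}{v_j^{l'}}<-\delta$. For another wide index $j'$, the sets
$Y_{j'\tau}^1,\dots,Y_{j'\tau}^M$ are disjoint, so $p$ is in a chosen one with probability at most
$2/M$. Thus $p$ is spoiled with probability at most $\mu=(\delta^{-2}+2k)/(M-1)$.

The set $Y_{j\tau}^{l_j}\cup Y_{j\tau}^{l'_j}$ has a fixed size. By Markov's inequality, more than
a quarter of it is spoiled with probability at most $4\mu$. Since $4\mu\cdot k2^k<1$, there is a
choice of pairs for which this happens for no $(j,\tau)$. Fix this choice. By (\ref{for-size}),
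each wide $j$ has at least $\frac34\cdot2\cdot0.72\,|H_{j\tau}|\ge|H_{j\tau}|$ unspoiled points of
type $\tau$. Let $H'_{j\tau}$ consist of exactly $|H_{j\tau}|$ of them.

\smallskip
\noindent\textbf{The exchange.} For a fixed $\tau$, the sets $H_{j\tau}$ are pairwise disjoint
subsets of $P_\tau$. So are the sets $H'_{j\tau}$, by the definition of spoiled. Hence there is a
permutation $\psi$ of $P$ that preserves types and maps each $H_{j\tau}$ onto $H'_{j\tau}$. The
partition $\psi(C_1),\dots,\psi(C_k)$ has the same sizes as the optimal one, so it is balanced.
Let $p\in C_j$. If $p\in\B_j$, then $\psi(p)\in\B_j\subseteq B(o_j,\alpha)$, because $\psi$
preserves types. Otherwise $\psi(p)$ is unspoiled for $j$ and lies in $B(o_j,\alpha+\delta)$.
\end{proof}

A failed search is useful too, because it lets us bring $V$ closer to an optimal center.

\begin{lemma}
\label{lem-progress}
Suppose that $\dim V$ is bounded by a constant. With probability at least $(\log n)^{-O(1)}$, a
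round finds a feasible tuple or lowers $\Phi$ by at least $\delta^2$.
\end{lemma}
\begin{proof}
There are $(\log n)^{O(1)}$ possible guesses. Condition on a correct one. There are at most $kM$
searches, so with probability at least $1/2$ none fails while its promise holds. Condition on this
too. If no search fails, Lemma~\ref{lem-merge} applies.

Otherwise, consider the moment when a search fails, say for the index $j$. Its promise is false.
By Lemma~\ref{lem-direction}(i), one of two cases occurs.

\smallskip
\noindent\textbf{Case I:} $\|\pi_Wz_j\|>\delta$. Then $h_W(c_j)^2<\|z_j\|^2-\delta^2$. The subspace
built in step 4 contains $W$, so $\Phi$ drops by at least $\delta^2$.

\smallskip
\noindent\textbf{Case II:} some $X_\tau$ contains fewer than $t_{j\tau}$ points of $H_{j\tau}$.
Initially $H_{j\tau}\subseteq X_\tau$, by Lemma~\ref{lem-anchor}(i). So $Y_{j\tau}$ contains more
than $0.1|H_{j\tau}|$ points of $H_{j\tau}$, while $|Y_{j\tau}|\le M|H_{j\tau}|$ by
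(\ref{for-size}). The point $p$ drawn from $Y_{j\tau}$ in step 4 therefore lies in $H_{j\tau}$ with
probability at least $1/(10M)$. In that event $p\in C_j$ and $\|p-a_j\|>\rho$. By
Lemmas~\ref{lem-direction}(ii) and~\ref{lem-anchor}(ii), $\Phi$ drops by at least $\delta^2$.
\end{proof}

\subsection{The Subquadratic Time Algorithm}

A {\em trial} starts with $V=V_0$ and performs $k/\delta^2+1$ consecutive rounds. Each round adds
at most $k(M+2^k)$ vectors, so the dimension stays bounded by a constant. Since $0\le\Phi\le k$,
the rounds cannot all lower $\Phi$ by $\delta^2$. Lemma~\ref{lem-progress} holds whatever happened
in earlier rounds. Hence, for a good $r$, a trial finds a feasible tuple with probability at least
$(\log n)^{-O(1)}$.

The algorithm skips each unit $r\in\mathcal{R}$ for which some height $h_{V_0}(p)$ exceeds $1$. For
every other $r$ it runs $(\log n)^{O(1)}$ independent trials, enough to succeed with probability
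$1-1/n$ when $r$ is good. It returns the solution of smallest radius, in the original units, among
those found and the output of Algorithm~\ref{alg-linear}. On success the ratio is at most
$(\alpha+\delta)(1+5\delta)\le\alpha+9\delta\le\alpha+\eps$. The expected time is
$dn^{1+\gamma+o(1)}$, by Lemmas~\ref{lem-test} and~\ref{lem-search}. As $\alpha$ is continuous in
$\gamma$, running the algorithm with $\eps/2$ and a slightly smaller $\gamma$ removes the $o(1)$.

\begin{theorem}
\label{the-trade}
Fix $k$, $\eps>0$ and $0<\gamma\le0.95$. A randomized algorithm computes a balanced partition in
$O(dn^{1+\gamma})$ expected time. With probability at least $1-1/n$, its cost is at most
\[
\Biggl(\sqrt{\frac32+\frac1{2(1+\gamma)^2}}+\eps\Biggr)\ropt .
\]
\end{theorem}

\section{Other Issues}

Two questions about Theorem~\ref{the-linear} remain: (1) can linear time do better when $k$ is
very small, and (2) how far can an algorithm go if it only reads distances?

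\subsection{Two Clusters}

With two clusters, an exchange of points leaves only one center that has to move, and it can move
inside the subspace.

\begin{theorem}
\label{the-two}
For $k=2$ and fixed $\eps>0$, there is a deterministic $(2/\sqrt3+\eps)$-approximation in $O(nd)$
time. The partition can be computed from $O(n)$ pairwise distances.
\end{theorem}
\begin{proof}
Let $\lambda=2/\sqrt3$. For each unit $r\in\mathcal{R}$, in increasing order, we explore a tree of
subspaces with root $V_0$, down to depth $2/\delta^2$. At a node $V$ we test all pairs in $N(V)^2$
at radius $\lambda+2\delta$, and stop if one is feasible. Otherwise we consider all
$a_1,a_2\in N(V)$ and $w_1,w_2\in\{0,\delta,2\delta,\dots,1\}$. Whenever
$B(a_1,w_1)\cup B(a_2,w_2)$ misses a point of $P$, we create a child by adding one such point to
$V$. The tree has constant size, and its subspaces are spanned by input points. So the bounds on
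time and distances follow as in Theorem~\ref{the-linear}. Since
$(\lambda+2\delta)(1+5\delta)\le\lambda+\eps$, it remains to find a feasible pair when $r$ is good.

At each node, follow the choice in which $a_j$ is an anchor of $C_j$ and $w_j$ is
$\sqrt{1-\|z_j\|^2}$ rounded up to a multiple of $\delta$. By Lemma~\ref{lem-anchor}(ii), adding a
missed point lowers $\Phi$ by at least $\delta^2$. As $\Phi(V_0)\le2$, we reach a node $V$ at which
the two balls cover $P$.

Let $H_j=C_j\setminus B(a_j,w_j)$, and assume by symmetry that $|H_1|\ge|H_2|$. We have
$H_1\subseteq B(a_2,w_2)$ and $H_2\subseteq B(a_1,w_1)$. Exchange $H_2$ with $|H_2|$ points of
$H_1$. The second cluster is now inside $B(a_2,1)$, and the first is inside $B(a_1,w_1)\cup H_1$.
Put
\[
\zeta=\|z_1\|,\qquad\omega=\sqrt{1-\zeta^2},\qquad b=\min\{\|a_2-a_1\|,\ \lambda-\omega\},
\]
and let $o$ be the point of the segment $a_1a_2$ at distance $b$ from $a_1$. Then
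$B(a_1,w_1)\subseteq B(o,\lambda+\delta)$.

We claim that $H_1\subseteq B(o,\lambda)$. This is clear if $o=a_2$. Otherwise $b=\lambda-\omega>0$
and $o=a_1+be$, where $e$ is the unit vector from $a_1$ towards $a_2$. Suppose that $p\in H_1$ has
$\|p-o\|>\lambda$, and let $\xi=\ip{p-a_1}{e}$. Since $\|p-a_2\|\le1<\|p-o\|$, we have $\xi>b$. The
distance from $p$ to the line $a_1a_2$ is at most $1$, so $\xi-b>\sqrt{\lambda^2-1}=\lambda/2$. By
(\ref{for-anchor}) and (\ref{for-unit}),
$\|p-a_1\|^2\le\omega^2+2\ip{p}{z_1}\le\omega^2+2\zeta$. Therefore
\begin{align*}
\|p-o\|^2=\|p-a_1\|^2-2b\xi+b^2&\le\omega^2+2\zeta-b^2-\lambda b\\
&=2\zeta+3\lambda\omega-2\lambda^2\ \le\ \sqrt{4+9\lambda^2}-2\lambda^2=\lambda^2,
\end{align*}
where the last inequality is Cauchy--Schwarz with $\zeta^2+\omega^2=1$. This contradiction proves
the claim.

The first cluster is nonempty and lies in $B(o,\lambda+\delta)$. So $o\in V$ is within
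$\lambda+\delta+g\le4$ of $S$, and hence within $\delta$ of some $o'\in N(V)$. The pair $(o',a_2)$
is feasible at radius $\lambda+2\delta$.
\end{proof}

\subsection{Tightness Of The Ratios}

A {\em distance algorithm} knows $n,k,L,U$ and that the input is Euclidean. It may adaptively
query the distance between any two input points, and it outputs a balanced partition. Let
$\alpha_2=2/\sqrt3$, and let $\alpha_k=\sqrt2$ for $k\ge3$. By Theorems~\ref{the-linear}
and~\ref{the-two}, $O(n)$ queries suffice for every constant ratio above $\alpha_k$.

\begin{theorem}
\label{the-lower}
Fix $k\ge2$ and $1\le\alpha<\alpha_k$. A randomized distance algorithm that returns an
$\alpha$-approximation with probability at least $2/3$ on every input makes $\Omega(n^2)$ queries
in the worst case. This holds even for $L=U=n/k$ and $d=O(n)$.
\end{theorem}
\begin{proof}
Choose a positive integer $u$ with $\alpha^2<\alpha_k^2-1/(2u)$. Let $n=km$ and $L=U=m$, with $m$
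large. Let $e,w,f_1,f_2,\dots$ be orthonormal vectors, with a separate $f_i$ for each input
point $i$. The instance has one or two {\em sides}, each of $m+2u$ points. In each side,
independently, a uniformly random set of $2u$ points is {\em marked}. In a side with base point
$y$, the point $i$ is placed at $y+w$ if it is marked and at $y+f_i$ otherwise. Thus the $m$
unmarked points lie in $B(y,1)$.

Call a cluster {\em light} on a side if it contains fewer than $u$ unmarked points of that side.
We complete the instance so that $\ropt\le1$ and the following holds.

\smallskip
\noindent\textbf{Claim.} {\em In every balanced partition of cost at most $\alpha$, some cluster
contains a marked point of a side on which it is light.}
\smallskip

We will use that the squared radius of a ball is at least the variance
$\mathbb{E}\|x\|^2-\|\mathbb{E}x\|^2$ of any distribution supported in it.

\smallskip
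\noindent\textbf{Case I: $k\ge3$.} Take two sides, with base points $e$ and $-e$. Put $m-4u$ points
at the origin, and a pile of $m$ points at $10ie$ for each $i=1,\dots,k-3$. The points at the
origin and the marked points form a cluster of size $m$ inside $B(w,1)$, so $\ropt\le1$.

In a partition of cost at most $\alpha$ each pile is a cluster, and three clusters remain. The
uniform distribution on $u$ unmarked points from each side has variance $2-1/(2u)>\alpha^2$. So
each of the three clusters is light on some side, and two of them are light on the same side. The
third holds at most $m$ points of this side. The two light clusters thus hold at least $2u$ of its
points, and fewer than $2u$ of those are unmarked.

\smallskip
\noindent\textbf{Case II: $k=2$.} Take one side, with base point $\sqrt3\,e$, and put $m-2u$ points
at the origin. These and the marked points occupy two locations at distance $2$, so $\ropt\le1$.

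Put weight $1/3$ on the origin and spread weight $2/3$ evenly over $u$ unmarked points. The
variance is $4/3-4/(9u)>\alpha^2$. So a cluster that contains a point at the origin is light. The
two clusters cannot both be light, as there are $m\ge2u$ unmarked points. Hence one light cluster
contains all points at the origin and exactly $2u$ points of the side. One of these is marked.
This proves the claim.

\smallskip
For a partition, let $\Lambda$ be the union of those intersections of a cluster with a side that
have fewer than $3u$ points. Then $|\Lambda|\le6ku$. By the claim, $\Lambda$ contains a marked point
whenever the cost is at most $\alpha$.

Suppose the algorithm makes at most $Q$ queries. Fix its random bits, and run it on the reference
instance in which no point is marked. This fixes the queried pairs and the set $\Lambda$ of the
output, independently of the marking. Marking changes a distance only if both points are marked.
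So on the random instance the algorithm behaves identically, unless one of these pairs has both
points marked. It can therefore succeed only if that happens or if $\Lambda$ contains a marked
point. The probability of this is at most $Q(2u/m)^2+6ku\cdot2u/m$. Averaging over the random bits,
this bound must be at least $2/3$, which gives $Q=\Omega(n^2)$.
\end{proof}

Theorem~\ref{the-trade} does not contradict this bound, because near neighbor search reads
coordinates. We leave open whether coordinates allow a constant ratio below $\sqrt2$ in
$dn^{1+o(1)}$ time for $k\ge3$.

\end{document}
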